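\documentclass{elsart}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\begin{frontmatter}

\title{Random Max-2-SAT is Exponentially Hard for Search and Weighted Resolution at Every Constant Density above the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Branch and bound solvers for Max-SAT interleave search with weighted resolution, and random Max-2-SAT is their customary benchmark. Lower bounds for SAT say nothing about this benchmark, because unsatisfiable 2-CNF formulas have short resolution refutations.

We prove that, for every constant $c>1$, a random 2-CNF formula with $n$ variables and $\lfloor cn\rfloor$ clauses requires $2^{\Omega(n)}$ steps, with high probability, in the framework of Larrosa, Heras and de Givry. The bound allows any branching heuristic, unrestricted weighted resolution over the original variables, hardening and clause learning. It holds even if the solver only has to certify a bound within $\delta n$ of the optimum, for some $\delta=\delta(c)>0$. The constant $1$ cannot be lowered, since for $c<1$ the formula is satisfiable with high probability.

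The proof shows that $\delta n$ levels of the Sherali--Adams hierarchy miss the optimum by $\delta n$. We prove that the optimum is strictly above the replica symmetric value, and that locally consistent distributions of linear level come arbitrarily close to that value.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Larrosa, Heras and de Givry \cite{LHG} described Max-SAT solving in logical terms. A solver branches on variables, rewrites the formula with the weighted resolution rule Max-RES, and uses an upper bound $\top$ to {\em harden} clauses. Max-RES alone is complete \cite{BLM}. Their first experiment, on random Max-2-SAT, shows large gains from each additional form of resolution. It is natural to ask how far this can go. Could more resolution, on longer clauses and with better branching, make these instances tractable?

For random $k$-SAT with $k\geq 3$, the analogous question was settled by Chv\'atal and Szemer\'edi \cite{CS}: resolution needs $2^{\Omega(n)}$ steps at every constant density. For $k=2$ the parallel between SAT and Max-SAT gives no help. Below density $1$ a random formula is satisfiable \cite{CR,Goerdt}. Above it, the optimum cost is linear in $n$ \cite{CGHS}, but unsatisfiability is easy to prove. Any hardness must come from adding up many easy contradictions.

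In this paper we prove the Max-2-SAT counterpart of the Chv\'atal--Szemer\'edi theorem (Theorem \ref{main}). For every constant density $c>1$ there is a $\delta>0$ such that, with high probability, proving a lower bound within $\delta n$ of the optimum takes $2^{\delta n}$ steps. There is no restriction on the branching, on the length of the clauses or on the amount of inference at a node. Hardening, clause learning and restarts are allowed, but new variables are not.

Earlier lower bounds for Max-RES are inherited from resolution \cite{BLM}, or concern structured formulas such as Tseitin formulas and lifted or sink-of-dag principles \cite{FMSV,GHJ}. We use the known connection between Max-RES and the Sherali--Adams hierarchy \cite{FMSV,BBL}. For this hierarchy, linear level gaps are known for random constraints that support a pairwise independent distribution \cite{BGMT,KMOW}, which binary clauses do not. For binary constraints the closest work is \cite{FK,CMM}. It builds solutions of almost zero cost for Max-Cut on sparse random graphs, up to level $n^{\gamma}$ for a small $\gamma>0$. Solutions that cheap do not exist at linear level on good expanders \cite{OS}. Gaps on sparse random graphs are also known for linearly many rounds of the weaker Lov\'asz--Schrijver hierarchy \cite{STT}, and for sums of squares of constant degree \cite{MRX,KPX}.

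We therefore compare two linear quantities, the optimum and the value of the relaxation, without computing either. Between them we place the {\em replica symmetric} value of statistical physics \cite{MZ}, which is the cost predicted by eliminating variables as if the formula were a tree. First, we show that the optimum is strictly larger than this value for all $c>1$. Second, we construct a solution of linear level whose cost is arbitrarily close to it. The construction inserts the clauses in a bounded number of rounds. Before each round, a little noise makes the endpoints of the new clauses exactly pairwise independent.

Section 2 fixes the notation. Section 3 reduces the length of a run to a question about local distributions. Section 4 bounds the optimum, and Section 5 constructs the local distributions. Section 6 proves the main theorem, and Section 7 lists what remains open. Two graph lemmas are proved in Appendix A.

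\section{Preliminaries on Max-SAT}

A weighted clause $(C,w)$ charges $w$ to the assignments that falsify $C$. We write $f(x)$ for the total charge of the input formula $\F$ to an assignment $x$, and $\opt$ for the minimum of $f$. A {\em term} is a conjunction of literals, viewed as a $0/1$ function. The empty term is $1$, and $\bar C$ is the term stating that $C$ is false. We write $[\cdot]$ for an indicator and put $\clip(z)=\min\{1,\max\{0,z\}\}$.

\subsection{Max-SAT algorithms}

In \cite{LHG} weights are truncated at an upper bound $\top$, and clauses of weight $\top$ are {\em mandatory}. Subtraction $\ominus$ is the usual one, except that $\top\ominus w=\top$. We allow the following operations.
\begin{itemize}
\item {\em Max-RES} replaces $(x\vee A,u)$ and $(\bar x\vee B,w)$ by $(A\vee B,z)$, $(x\vee A,u\ominus z)$, $(\bar x\vee B,w\ominus z)$ and the clausal forms of $(x\vee A\vee\bar B,z)$ and $(\bar x\vee\bar A\vee B,z)$, where $z=\min\{u,w\}$.
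\item {\em Aggregation} merges two copies of a clause.
\item {\em Hardening} makes $C$ mandatory if the weights of $C$ and its subclauses add up to at least $\top$.
\item {\em Split} \cite{LR} replaces $(C,w)$ by $(C\vee x,w)$ and $(C\vee\bar x,w)$.
\item {\em Deletion} removes a clause.
\end{itemize}
The other rules of \cite{LHG} are combinations of these. This includes unit clause reduction, the pure literal rule, variable elimination, and chain and cycle resolution.

A {\em run} explores a binary search tree. Each node has a term $\beta$, its branching decisions, and inherits the formula of its parent with the last decision substituted. Any operations may be applied at a node, and $\top$ may be lowered at any time. A node is {\em closed} when it contains $(\Box,\top)$ or both its children are closed.

A run may {\em learn} the clause $\bar\beta$ for a closed node $\beta$, the clause $\bar\beta\vee C$ for a clause $C$ that is mandatory at $\beta$, and any resolvent of learned clauses. Learned clauses may be added as mandatory at later nodes, and the search may restart. The run ends when a root is closed or $\Box$ is learned. It then {\em proves} the final value of $\top$.

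The {\em length} of a run counts its nodes, its learned clauses and, for each node, the clauses that ever appear there. It is polynomially bounded in the running time. An execution of the algorithm Max-DPLL of \cite{LHG} started with $\top\geq\opt$ is a run that proves $\opt$, and so is an execution of Max-DP.

\subsection{Random formulas}

Fix a constant $c>1$. From now on $\F$ has $n$ variables and $m=\lfloor cn\rfloor$ independent uniform clauses of weight $1$, each on two distinct variables. {\em With high probability} (w.h.p.) means with probability tending to $1$ as $n\to\infty$. We view $\F$ as a multigraph on its variables and use four standard facts.
\begin{itemize}
\item[(R1)] $\opt=\E\,\opt+o(n)$ w.h.p., since one clause changes $\opt$ by at most $1$.
\item[(R2)] $\F$ converges locally in probability (see \cite{vdH}) to the random tree formula in which each literal occurs in a Poisson($c$) number of further clauses, leading to new variables with uniform signs. That is, consider a function of the neighborhood of fixed radius of a variable, bounded by a constant times one plus its degree. Its average over the variables converges in probability to its expectation on the tree.
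\item[(R3)] For fixed $g$, the expected number of clauses on cycles of length at most $g$ is $O(1)$.
\item[(R4)] For each $\theta>0$ there is a $\delta_0>0$ such that w.h.p. every set of $j\leq\delta_0n$ variables spans at most $(1+\theta)j$ clauses. Indeed, the expected number of violating sets of size $j$ is at most $\big(e(ec)^{1+\theta}(j/n)^\theta\big)^j$.
\end{itemize}

\subsection{Local distributions}

A {\em local distribution of level $k$} gives a probability distribution on the assignments of each set of at most $k$ variables, consistently with taking marginals. These are the feasible points of the Sherali--Adams relaxation of level $k$. Through multilinear expansions, a local distribution defines a linear functional $\pE$ on the span of the functions of at most $k$ variables. We use the same name when the variables carry states from larger finite sets.

\section{Refutations}

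\subsection{From runs to refutations}

The following definition extends the subcube sums of \cite{FMSV} with lemmas, which are needed for hardening and learning.

\begin{defn}
A {\em refutation} of $(\F,\top)$ consists of a set $\T$ of terms and a list $t_1,\ldots,t_J$ of members of $\T$ with $t_J=1$. For each $j$ there must be real numbers $w_t$ such that
\begin{equation}\label{step}
f=\top+\sum_{t\in\T}w_t\,t\qquad\mbox{on all assignments satisfying }t_j,
\end{equation}
where $w_t\geq0$ unless $t$ implies one of $t_1,\ldots,t_{j-1}$. Its {\em size} is $|\T|$.
\end{defn}

A refutation shows that $f(x)\geq\top$ for all $x$: apply (\ref{step}) to the first $t_j$ that $x$ satisfies.

\begin{exmp}
Chain resolution turns $\{(x,1),(\bar x\vee y,1),(\bar y,1)\}$ into $\{(\Box,1),(x\vee\bar y,1)\}$. The identity $f=1+\bar xy$ is a refutation for $\top=1$, with $\T=\{1,\bar xy\}$ and $J=1$.
\end{exmp}

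\begin{lem}\label{runs}
If a run proves $\top^*$, then $(\F,\top^*)$ has a refutation whose size is at most the length of the run.
\end{lem}
\begin{pf}
Let $\T$ contain the term $\beta$ of each node, the term $\beta\bar C$ for each clause $C$ appearing at that node, and the negation of each learned clause. We build the list along the run. We maintain that, if $\mathcal{G}$ is the current formula at node $\beta$, then
\[
f=\sum_{(C,w)\in\mathcal{G}}w\,\beta\bar C+\sum_{t\in\T}w_t\,t\qquad\mbox{on all assignments satisfying }\beta,
\]
with $w_t\geq0$ unless $t$ implies a listed term.

Suppose that $C$ is mandatory or can be hardened. On $\beta\bar C$, the contributions of $C$ and its subclauses are constant and add up to at least $\top\geq\top^*$. So the invariant gives (\ref{step}) for $\beta\bar C$, and we list this term at once. Afterwards the weight of $C$ can be changed freely, with compensation in the second sum.

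With ordinary arithmetic, Max-RES, aggregation and split preserve the first sum. Deletion and truncation move nonnegative weight to the second sum. Hardening, the rule $\top\ominus w=\top$ and the addition of a learned clause only change weights that are free. Branching restricts the identity to a smaller set. Thus the invariant is maintained.

Finally, suppose that $tx$ and $t'\bar x$ are listed. On $tt'$ we have
\[
f=\top^*+\sum_{(C,w)\in\F}w\bar C-\top^*(tx+t'\bar x),
\]
so $tt'$ can be listed. This covers resolvents of learned clauses and nodes with two closed children. At the end of the run the term $1$ is listed.
\end{pf}

\begin{rem}
Refutations also cover fractional weights, and derivations with negative intermediate weights \cite{LR}, because only the resulting identity (\ref{step}) matters. The magnitude of the coefficients is not charged.
\end{rem}

\subsection{From local distributions to size}

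The next lemma uses a random restriction to remove the long terms, as is usual for resolution \cite{BP}.

\begin{lem}\label{size}
Let $\pE$ be a local distribution of level $2k+2$. Assume that for each set $S$ of at most $k$ variables, all but at most $M$ clauses of $\F$ have their pair of variables independent of $S$. Let $0<p<1$ and $\top>\pE f+M+4pm$. Then every refutation of $(\F,\top)$ has size at least $\frac12(1-p/2)^{-k}$.
\end{lem}
\begin{pf}
Take a smaller refutation. Fix each variable independently, with probability $p$, to a uniform value. With probability more than $1/2$, all terms of $\T$ with more than $k$ literals are falsified. By Markov's inequality, with probability at least $1/2$ at most $4pm$ clauses contain a fixed variable. Choose a restriction with both properties, and let $\pE'g$ be $\pE$ applied to the restriction of $g$.

Each $t\in\T$ becomes $0$ or a term on at most $k$ variables. For all but $M+4pm$ clauses we have $\pE'[t\bar C]=\pE'[t]\,\pE[\bar C]$, and for the others $\pE'[t\bar C]\leq\pE'[t]$. Hence
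\[
\pE'[tf]\leq(\pE f+M+4pm)\,\pE'[t].
\]

We show by induction that $\pE'[t_j]=0$. Multiply (\ref{step}) by $t_j$ and apply $\pE'$. If $w_t<0$, then $0\leq\pE'[t_jt]\leq\pE'[t_i]=0$ for some $i<j$. So $\pE'[t_jf]\geq\top\,\pE'[t_j]$, which forces $\pE'[t_j]=0$. For $j=J$ this contradicts $\pE'[1]=1$.
\end{pf}

\section{The Optimum of a Random Formula}

Suppose that the variable of a literal $l$ occurs only in $(l\vee l',1)$ and in unit clauses. Let $h$ be the increase in the cost of those unit clauses when $l$ changes from false to true. Eliminating the variable leaves a constant and the unit clause $(l',\clip(h))$. On the tree of (R2) this leads to the following notions.

Let $\mu$ be a distribution on $[0,1]$. Let $a,a',a_k,a'_k$ have law $\mu$ and let $N,N'$ be Poisson($c$), all independent. Put
\[
h=\sum_{k\leq N}a_k-\sum_{k\leq N'}a'_k,\qquad
X=\min\Big\{\sum_{k\leq N}a_k,\sum_{k\leq N'}a'_k\Big\},\qquad
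Y=\min\{a,a'\}.
\]
We call $\mu$ a {\em fixed point} if $\clip(h)$ has law $\mu$. The {\em replica symmetric value} of $\mu$ is $P(\mu)=\E X-c\,\E Y$. This section proves the following result.

\begin{thm}\label{strict}
If $c>1$ and $\mu$ is a fixed point, then $\liminf_n\E\,\opt/n>P(\mu)$.
\end{thm}

\subsection{Interpolation}

A {\em two-stage weight} is drawn as follows. First draw a closed interval inside $[0,1]$, possibly a single point, from a fixed distribution. Then toss a fair coin to choose one of its endpoints. For $y>0$ and a quantity $Z$ depending on such weights, put
\[
\Lambda_y(Z)=-\frac1y\ln\E_{\rm coins}\,e^{-yZ}.
\]
The next lemma is a zero temperature case of the bounds of Franz and Leone \cite{FL} and of Panchenko and Talagrand \cite{PT}. For binary clauses its proof is short.

\begin{lem}\label{interp}
Let $X$ and $Y$ be formed from independent copies of a two-stage weight. Then $\liminf_n\E\,\opt/n\geq\E\Lambda_y(X)-c\,\E\Lambda_y(Y)$ for every $y>0$.
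\end{lem}
\begin{pf}
For $t\in[0,1]$, let $\F_t$ have Poisson($tcn$) binary clauses of weight $1$ and Poisson($2(1-t)cn$) unit clauses with independent two-stage weights. All literals are independent and uniform. Let $\varphi(t)=\E\Lambda_y(\opt(\F_t))$. Then $\varphi(0)=n\,\E\Lambda_y(X)$. Also $\varphi(1)=\E\,\opt+O(\sqrt n)$, because $\F_1$ and $\F$ can be coupled to differ in $O(\sqrt n)$ clauses on average.

Fix $\F_t$ except for its coins. For a literal $l$, let $U_l$ be the increase of the optimum when $l$ is forced to be true, truncated at $1$. Adding $(l\vee l',1)$ raises the optimum by $\min\{U_l,U_{l'}\}$. Adding $(l,a)$ raises it by $\min\{U_l,a\}$.

Reweight the coins of $\F_t$ proportionally to $e^{-y\,\opt(\F_t)}$. Let $U$ be some $U_l$, or a new weight with a given interval. Associate to it the function
\[
u(\mbox{coins},z)=\Pr[1-e^{-yU}>z\mid\mbox{coins of }\F_t],\qquad z\in[0,1],
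\]
where the probability is over the new coin. Take inner products with respect to the reweighted coins and Lebesgue measure. Raising the optimum by $\min\{U,U'\}$ raises $\Lambda_y$ by
\[
k(U,U')=-\frac1y\ln\big(1-\langle u,u'\rangle\big)=\frac1y\sum_{j\geq1}\frac{\langle u,u'\rangle^j}{j}.
\]
This kernel is positive semidefinite, and $k(a,a')=\Lambda_y(Y)$. Therefore
\[
\varphi'(t)=cn\,\E\big[k(U_l,U_{l'})-2k(U_l,a)\big]\geq-cn\,\E\Lambda_y(Y).
\]
Integrating over $t$ gives the lemma.
\end{pf}

Let $\mu$ be the overall law of the weight, and let $\Var$ denote variance over the coins. The error of the second order cumulant expansion of $\Lambda_y(Z)$ is $O(y^2\max|Z|^3)$, and $X\leq N$. So the bound of Lemma \ref{interp} equals
\begin{equation}\label{expand}
P(\mu)+\frac y2\big(c\,\E\Var Y-\E\Var X\big)+O(y^2).
\end{equation}

\subsection{Instability of the fixed points}

We look for a two-stage weight that makes the linear term of (\ref{expand}) positive. This follows the way in which Toninelli \cite{Toninelli} exploited the de Almeida--Thouless instability. The work lies in showing that every nonzero fixed point is unstable, although we know nothing about its regularity.

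Let $\mu$ be a fixed point that is not concentrated at $0$. Then $\Pr[h\leq0]>0$ and $\Pr[h>1]>0$, so $\mu$ has atoms at $0$ and $1$. Call a finite measure $\kappa$ on closed intervals $I\subseteq[0,1]$ {\em allowed} if the distributions of both endpoints are absolutely continuous with respect to $\mu$. Put
\[
\Gamma_\kappa(z,z')=\kappa\{I: z,z'\in I\}.
\]
On $L^2((0,1)^2)$, with functions extended by zero, define
\[
\Lop\Gamma(z,z')=c\,\E\big[\Gamma(z-h,z'-h)+\Gamma(h-z,h-z')\big].
\]
This operator is bounded and preserves nonnegativity. It is self-adjoint because $h$ is symmetric.

\begin{lem}\label{unstable}
There is an allowed $\kappa$ with $\langle\Gamma_\kappa,\Lop\Gamma_\kappa\rangle>\|\Gamma_\kappa\|^2$ whose endpoint distributions are bounded by a multiple of $\mu$.
\end{lem}
\begin{pf}
Consider first the operator $\Lop_1\psi(z)=c\,\E[\psi(z-h)+\psi(h-z)]$ on $L^2(0,1)$, and the positive function $\psi(z)=\E\big[a\,[a>z]\big]$. For bounded $g$, the Poisson sums satisfy
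\[
\E[h\,g(h)]=c\,\E\big[a\,(g(h+a)-g(h-a))\big].
\]
Take $g=[\,\cdot>z]$ and use that $\mu$ is a fixed point. For almost every $z\in(0,1)$ we obtain
\[
\Lop_1\psi(z)=c\,\E\big[a\,[\,|h-z|<a\,]\big]=\E\big[h\,[h>z]\big]=\psi(z)+\E\max\{h-1,0\}.
\]
So $\psi$ has Rayleigh quotient greater than $1$. For a small $\varepsilon>0$, its restriction $\psi_\varepsilon$ to $[\varepsilon,1-\varepsilon]$ still has a Rayleigh quotient $\lambda_0>1$.

Let $\Gamma^*(z,z')=\psi_\varepsilon(\frac{z+z'}2)\,[\,|z-z'|<\varepsilon\,]$. Translations and reflections preserve $|z-z'|$, so $\Gamma^*$ has Rayleigh quotient $\lambda_0$ for $\Lop$. By the spectral theorem and Jensen's inequality, $\|\Lop^j\Gamma^*\|\geq\lambda_0^j\|\Gamma^*\|$. Since $0\leq\Gamma^*\leq1$, it follows that $\|\Lop^j1\|\geq\lambda_0^j\|\Gamma^*\|$.

Take $1/\lambda_0<\tau<1$ and $\Gamma=\sum_{j=0}^J\tau^j\Lop^j1$. Then $\|\Gamma\|\to\infty$ as $J\to\infty$, and $\tau\Lop\Gamma\geq\Gamma-1$ pointwise. For large $J$,
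\[
\langle\Gamma,\Lop\Gamma\rangle\geq(\|\Gamma\|^2-\|\Gamma\|)/\tau>\|\Gamma\|^2.
\]

We check that $\Gamma$ comes from an allowed measure. The function $1$ comes from the unit mass on the interval $[0,1]$, which is allowed because of the two atoms. If $\kappa$ is allowed, then $\Lop\Gamma_\kappa=\Gamma_{\kappa'}$, where $\kappa'$ is $c$ times the sum of the distributions of $\clip(h+I)$ and $\clip(h-I)$. The measure $\kappa'$ is allowed: adding one to $N$ or $N'$ shows that the laws of $h\pm a$ are absolutely continuous with respect to that of $h$, and $\clip(h)$ has law $\mu$.

Finally, discard the intervals for which one of the two endpoint densities exceeds a large constant. This changes $\Gamma$ by a uniformly small amount, so the strict inequality survives.
\end{pf}

\begin{pf*}{Proof of Theorem \ref{strict}.}
Suppose first that $\mu$ is concentrated at $0$, so that $P(\mu)=0$. Apply Lemma \ref{interp} to a weight whose interval is $\{1\}$ with probability $p$ and $\{0\}$ otherwise. The bound is at least $(1-e^{-cp})^2-cp^2$. This is positive for small $p$, because $c>1$.

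Otherwise take $\kappa$ from Lemma \ref{unstable}, with endpoint distributions $\kappa^0$ and $\kappa^1$. For small $\varepsilon>0$ we define a two-stage weight of overall law $\mu$. It is either {\em double}, with its interval drawn from the measure $\varepsilon\kappa$, or a single point drawn from the measure $\mu-\varepsilon(\kappa^0+\kappa^1)/2$.

Fourier expansion over the coins gives $\Var Z=\mathrm{Inf}(Z)-\mathrm{Rem}(Z)$, where
\[
\mathrm{Inf}(Z)=\sum_S|S|\,\hat Z(S)^2,\qquad
\mathrm{Rem}(Z)=\sum_{|S|\geq2}(|S|-1)\,\hat Z(S)^2.
\]
Here $\mathrm{Inf}(Z)$ is the sum, over the coins, of the mean squared half difference caused by that coin. Adding one more weight $a$ to either sum in $X$ raises $X$ by $\min\{a,\clip(\mp h)\}$, and $\clip(\mp h)$ has law $\mu$. The weights in $X$ form a Poisson process of mean size $2c$, while $Y$ has two weights. Hence $\E\,\mathrm{Inf}(X)=c\,\E\,\mathrm{Inf}(Y)$.

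For two double weights with intervals $I$ and $I'$, the top Fourier coefficient of $Y$ is $\pm|I\cap I'|/4$. Thus
\[
\E\,\mathrm{Rem}(Y)=\frac{\varepsilon^2}{16}\iint|I\cap I'|^2\,d\kappa\,d\kappa=\frac{\varepsilon^2}{16}\|\Gamma_\kappa\|^2.
\]

For $X$ we keep only the event that exactly two weights are double. As $\varepsilon\to0$, the signed sum of the other weights tends to $h$ in total variation. If the two lie in different sums, their joint coefficient is distributed in the limit as $\pm|I\cap(h+I')|/4$. If they lie in the same sum, it is distributed as $\pm|I\cap(h-I')|/4$. Each of the two cases has intensity $(1-o(1))\,c^2\varepsilon^2\,\kappa\times\kappa$. So
\[
\E\,\mathrm{Rem}(X)\geq\frac{c\varepsilon^2}{16}\big(\langle\Gamma_\kappa,\Lop\Gamma_\kappa\rangle-o(1)\big).
\]
For small $\varepsilon$ we get $c\,\E\Var Y-\E\Var X=\E\,\mathrm{Rem}(X)-c\,\E\,\mathrm{Rem}(Y)>0$. Now take $y$ small in (\ref{expand}).
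\end{pf*}

\section{Local Distributions of Linear Level}

Fix an integer $s\geq2$ and put $\eta=1/s$. Let $A$ be the set of multiples of $\eta^2$ in $[0,1]$, and let $\upsilon$ be the uniform distribution on $A$. Let $\xi$ be uniform on the multiples of $\eta^2$ in $[-\eta,\eta]$. By Brouwer's theorem there is a distribution $\mu_s$ on $A$ with
\begin{equation}\label{noisy}
\mu_s=(1-\eta)\,\mathrm{Law}\big(\clip(\xi+h)\big)+\eta\,\upsilon,
\end{equation}
where $h$ is formed from $\mu_s$ independently of $\xi$. This section proves the following result.

\begin{thm}\label{construct}
There are constants $\delta_1,C_1>0$, depending on $c$ and $s$, such that w.h.p. $\F$ has a local distribution of level $\delta_1n$ with the following properties.
\begin{itemize}
\item[(i)] $\pE f\leq(P(\mu_s)+16c\eta)\,n$.
\item[(ii)] For each set $S$ of at most $\delta_1n-2$ variables, all but at most $\eta n+C_1|S|$ clauses have their pair of variables independent of $S$.
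\end{itemize}
\end{thm}

\subsection{Messages}

A {\em port} $i$ is an occurrence of a literal $l_i$ in a clause, so each edge has two opposite ports. Suppose that a variable $v$ is given a number $\xi_v$ and an {\em input} $a_i\in A$ at each of its ports. Its {\em local cost} is
\[
\xi_v\,[v\mbox{ false}]+\sum_i a_i\,[l_i\mbox{ false}].
\]
The variable takes a value of minimum local cost, with true chosen in a tie. Let $h_i$ be the increase of the local cost, without the summand of port $i$, when $l_i$ changes from false to true. The {\em output} at $i$ is $b_i=\clip(h_i)$. It does not depend on $a_i$. The literal $l_i$ is false if $h_i>a_i$ and true if $h_i<a_i$, and equality means a tie.

We now choose the laws of the inputs. Put $q_i^0=\mu_s$ for every port. If $i$ and $j$ are opposite, put
\[
q_j^{t+1}=(1-\eta)\,\mathrm{Law}(b_i)+\eta\,\upsilon,
\]
where $b_i$ is computed from a copy of $\xi$ and independent inputs with the laws $q^t$. This map is multilinear in those laws. By (\ref{noisy}), on the tree of (R2) the sequence $(q_j^t)_t$ is a bounded martingale with mean $\mu_s$, as the generations behind the port are revealed. Hence it converges.

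Let $q_*=\eta/|A|$. All entries of all the $q_j^t$ are at least $q_*$. By (R2) we can fix $T$ and $d\geq2$ so that w.h.p. all but $\eta n/2$ edges have the following two properties:
\begin{itemize}
\item both endpoints have degree at most $d$;
\item both ports satisfy $\|q_j^{T+1}-q_j^T\|_\infty\leq q_*$.
\end{itemize}
Write $q_j=q_j^T$.

The remaining constants are chosen in the following order. Put
\[
\Omega=A\times A,\qquad B=(q_*\eta^2)^{-2},\qquad\zeta=q_*^2/2,\qquad\lambda=\Big(\frac{1-\eta}{\eta\zeta}\Big)^2.
\]
Take $L\geq2$ so large that
\begin{equation}\label{chooseL}
64\,d^2B^{3/2}\sum_{\ell\geq L}(\ell+1)^4(1-\eta)^{2(\ell-1)}\leq\frac1{2\lambda|\Omega|}.
\end{equation}
Put $K=2d^L$ and $\rho=5\cdot3^K$.

Let $G$ be the graph of the edges that have the two properties above and lie on no cycle of length at most $16\rho$. By (R3) and (R4), the following holds w.h.p. for some $n_0=\delta_0n$, and we assume it from now on:
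\begin{itemize}
\item at most $\eta n$ clauses are outside $G$;
\item every subgraph of $G$ with $j\leq n_0$ vertices has at most $(1+\frac1{6\rho})j$ edges.
\end{itemize}

The {\em state} of $v$ consists of a copy $\xi_v$ of $\xi$, independent inputs $a_i\sim q_i$, and a {\em noisy output} $\hat b_i$ at each of its ports in $G$. Let $j$ be opposite to $i$. With probability $1-\eta$ we put $\hat b_i=b_i$. Otherwise we draw $\hat b_i$ afresh from $\upsilon+(q_j^T-q_j^{T+1})/\eta$, which is a probability distribution. Then $\hat b_i$ has law exactly $q_j$.

Consequently the pair $\sigma_i=(a_i,\hat b_i)\in\Omega$ has law $\nu_i=q_i\times q_j$, and $\nu_i\geq2\zeta$. For $\omega\in\Omega$, let $\bar\omega$ be the reversed pair. Then $\nu_j(\bar\omega)=\nu_i(\omega)$. Our aim is to couple the states so that $\sigma_j=\bar\sigma_i$ on most edges.

\subsection{Correlations along a path}

A {\em route} $R=(e_0,v_1,e_1,\ldots,v_\ell,e_\ell)$ is a path of $G$ with at most $\rho/2$ edges, listed by its edges and its inner vertices. We call $\ell\geq0$ its {\em length}. For $\ell\geq1$, its {\em end ports} are the port of $e_0$ at $v_1$ and the port of $e_\ell$ at $v_\ell$.

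At each $v_k$, draw independently $\xi_{v_k}$, the inputs off the route, and the noise of the outputs. These determine a map $\Phi_k:A\to A$ from the input on $e_{k-1}$ to the noisy output on $e_k$. They also determine a map $\Psi_k$ in the other direction. Each map is monotone, and its direction depends only on the signs of the literals. Put
\[
\Phi=\Phi_\ell\circ\cdots\circ\Phi_1,\qquad\Psi=\Psi_1\circ\cdots\circ\Psi_\ell,\qquad
\alpha(R)=\Pr[\Phi\mbox{ is not constant}].
\]
We write $\alpha_{j,k}$ for the value of $\alpha$ on the subroute from $e_j$ to $e_k$, so $\alpha_{j,j}=1$.

Draw also independent inputs $a$ and $a'$ at the two end ports, with their laws $q$. Put $\sigma=(a,\Psi(a'))$ and $\sigma'=(a',\Phi(a))$. These pairs have the laws $\nu$ of the end ports. Define
\[
C_R(\omega,\omega')=\Pr[\sigma=\omega,\sigma'=\omega']-\Pr[\sigma=\omega]\Pr[\sigma'=\omega'].
\]

The second part of the next lemma is a bound of Kesten--Stigum type \cite{KS}. It holds at every density, because it is an instance of Bessel's inequality.

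\begin{lem}\label{routes}
Routes have the following properties.
\begin{enumerate}
\item $\alpha$ is invariant under reversal, and $\alpha_{j,k}\leq\alpha_{j,i-1}\,\alpha_{i,k}$ for $j<i\leq k$.
\item The routes with a given length and a given last port satisfy $\sum_R\alpha(R)^2\leq B$.
\item $|C_R(\omega,\omega')|\leq\sum_{j=1}^\ell\alpha_{0,j-1}\,\alpha_{j,\ell}$.
\item Let $0<j<\ell$. Let $R_1$ and $R_2$ be the subroutes from $e_0$ to $e_j$ and from $e_j$ to $e_\ell$, and let $\nu$ be the law at the last port of $R_1$. Then
\[
C_R(\omega,\omega')=\sum_{\chi\in\Omega}C_{R_1}(\omega,\chi)\,C_{R_2}(\bar\chi,\omega')/\nu(\chi).
\]
\end{enumerate}
\end{lem}
\begin{pf}
(1) A composition with a constant factor is constant, and the maps at different vertices are independent. This gives the inequality. It also shows that $\alpha(R)$ is $(1-\eta)^\ell$ times the same probability without noise. So for the symmetry we may ignore the noise.

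Let $\mathcal{E}(a,a')$ be the minimum cost of the following formula on $v_1,\ldots,v_\ell$: the clauses $e_1,\ldots,e_{\ell-1}$, together with the summands of the local costs given by the $\xi_{v_k}$, the inputs off the route, and $a,a'$. Eliminating $v_1,v_2,\ldots$ in turn gives $\Phi(a)=\mathcal{E}(a,1)-\mathcal{E}(a,0)$. Likewise $\Psi(a')=\mathcal{E}(1,a')-\mathcal{E}(0,a')$. So $\Phi(1)-\Phi(0)=\Psi(1)-\Psi(0)$. By monotonicity, $\Phi$ is constant exactly when $\Psi$ is.

(2) By the girth bound, these routes form a tree. Give independent inputs $a_R$ to their first ports, and independent inputs to the ports outside $G$. Pass noisy outputs towards the last port, and let $b\in[0,1]$ be the final output. Every message has the law $q$ of the port that receives it. So along each route we see the experiment above.

The difference $\Phi(1)-\Phi(0)$ has a fixed sign, and its absolute value is at least $\eta^2$ when $\Phi$ is not constant. Hence
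\[
\big|\E[b\mid a_R=1]-\E[b\mid a_R=0]\big|\geq\eta^2\alpha(R).
\]
Both values of $a_R$ have probability at least $q_*$, so the variance of $\E[b\mid a_R]$ is at least $\alpha(R)^2/B$. The $a_R$ are independent, so these variances add up to at most the variance of $b$, which is at most $1$.

(3) Let $J$ be the least $j$ for which $\Psi_1\circ\cdots\circ\Psi_j$ is constant, or $\ell$ if there is none. By (1), $\Pr[J=j]\leq\alpha_{0,j-1}$.

Let $j<\ell$, and condition on $a$ and on the randomness at $v_1,\ldots,v_j$. This decides whether $J=j$, and in that case it determines $\sigma$. It changes the law of $\sigma'$ by at most $\alpha_{j,\ell}$ in total variation, because it is irrelevant to $\sigma'$ when $\Phi_\ell\circ\cdots\circ\Phi_{j+1}$ is constant. Thus the event $J=j$ contributes at most $\alpha_{0,j-1}\alpha_{j,\ell}$, in absolute value, to
\[
C_R(\omega,\omega')=\E\big[[\sigma=\omega]\,([\sigma'=\omega']-\Pr[\sigma'=\omega'])\big].
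\]
For $j=\ell$ the same bound is trivial.

(4) Fix the two messages on $e_j$, that is, the pair $\chi$ at the last port of $R_1$. The event that these messages occur and $(\sigma,\sigma')=(\omega,\omega')$ is the intersection of two independent events. One concerns $R_1$ with its last input fixed, and the other concerns $R_2$ with its first input fixed. So its probability is $\Pr_{R_1}[\omega,\chi]\Pr_{R_2}[\bar\chi,\omega']/\nu(\chi)$. Sum over $\chi$ and subtract the product of the marginals.
\end{pf}

\subsection{Graph concepts}

Let $S$ be a set of vertices, and let $H$ be a subgraph of $G$ containing $S$. A vertex of $H$ is {\em bare} if it has degree $2$ and is not in $S$. A path is {\em bare} if all its vertices are. We call $H$ {\em $r$-admissible} for $S$ if every vertex outside $S$ has degree at least $2$ and every bare path has fewer than $r$ vertices.

The {\em $r$-core} of $S$ in a spanning subgraph $G'$ of $G$ is the union of the subgraphs of $G'$ that are $r$-admissible for $S$ and have at most $n_0$ vertices. It plays the role of the closures in \cite{BGMT,KMOW}.

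\begin{lem}\label{cores}
Let $1\leq r\leq\rho$ and $16r|S|\leq n_0$. The $r$-core of $S$ is $r$-admissible, has at most $8r|S|$ vertices, and is monotone in $S$. If $|S|\leq1$, it is $S$. If $|S|=2$, it is $S$ or a path joining the two vertices.
\end{lem}
\begin{pf}
See Appendix A.
\end{pf}

The next lemma says that long routes carry little correlation inside any small subgraph. Put $w(R)=(1-\eta)^{2(\ell-1)}\max|C_R|$.

\begin{lem}\label{norm}
Let $H\subseteq G$ have at most $n_0$ vertices, and let $z$ be a nonnegative vector indexed by its edges. Summing over the routes of $H$ with length $\ell\geq L$,
\[
\sum_Rw(R)\,z(e_0)\,z(e_\ell)\leq\frac{\|z\|^2}{2\lambda|\Omega|}.
\]
\end{lem}
\begin{pf}
See Appendix A.
\end{pf}

\subsection{Inserting the clauses}

By greedy coloring, partition the edges of $G$ into classes $E_1,\ldots,E_K$, so that every route between two distinct edges of one class has length at least $L$. In particular, each class is a matching. Let $G_t$ have the edges $E_1\cup\cdots\cup E_t$. Write $\core_t(S)$ for the $3^t$-core of $S$ in $G_t$, and put
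\[
k_t=\frac{n_0}{20\rho\,(8\rho)^t}.
\]
Given a local distribution of the states, let $\Delta_{ii'}(\omega,\omega')$ be the covariance of $[\sigma_i=\omega]$ and $[\sigma_{i'}=\omega']$.

\begin{lem}\label{glue}
For $t=0,\ldots,K$ there is a local distribution of the states, of level $k_t$, with the following properties.
\begin{itemize}
\item[(a)] Each single state has the law described in Subsection 5.1.
\item[(b)] If $|S|\leq k_t$, the parts of $S$ in the different components of $\core_t(S)$ have mutually independent states.
\item[(c)] If $i,j$ are the ports of an edge of $G_t$, then $\sigma_j=\bar\sigma_i$ with probability at least $1-2\eta$.
\item[(d)] Let $i,i'$ be ports of two distinct edges of $G$ outside $G_t$. Then $\Delta_{ii'}$ is either $0$ or $(1-\eta)^{2(\ell-1)}C_R$, where $R$ is a route of length $\ell$ with end ports $i,i'$.
\end{itemize}
\end{lem}
\begin{pf}
For $t=0$, take independent states. Assume the lemma for $t-1$. We proceed in four steps.

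{\em Step 1: pairwise independent copies.}
We attach a copy $\tilde\sigma_i$ of $\sigma_i$ to each port $i$ of $E_t$. As in \cite{CMM}, we use Gaussian variables whose covariance matrix is only required to be positive semidefinite on small sets.

Let $|S|\leq k_{t-1}$, and consider the ports of $E_t$ at vertices of $S$. Suppose that $i\neq i'$ and $\Delta_{ii'}\neq0$. By (b) and Lemma \ref{cores}, the two vertices are joined by a path with fewer than $3^{t-1}$ inner vertices, and this path lies in $\core_{t-1}(S)$. By the girth bound, the two ports are not opposite, and the route in (d) consists of this path and their two edges. Its length is at least $L$.

All these routes lie in a subgraph with at most $9\rho|S|\leq n_0$ vertices. Apply Lemma \ref{norm}, giving each edge the Euclidean norm of the values at its ports. It follows that the matrix with entries $|\Delta_{ii'}(\omega,\omega')|$ for $i\neq i'$, and $0$ for $i=i'$, has norm at most $1/(2\lambda)$.

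Hence there are jointly Gaussian standard variables $g_{i\omega}$, independent for equal $i$, with
\[
\E\,g_{i\omega}g_{i'\omega'}=-\sin\Big(\frac\pi2\lambda\,\Delta_{ii'}(\omega,\omega')\Big)\qquad(i\neq i').
\]
Indeed, the off-diagonal part of this covariance matrix has norm at most $\pi/4$. These laws are consistent as $S$ varies. We take them independent of the states.

Let $Z_{i\omega}$ be the sign of $g_{i\omega}$, and let $Z_i$ be its average over $\omega$. The arcsine formula gives $\E Z_{i\omega}Z_{i'\omega'}=-\lambda\Delta_{ii'}(\omega,\omega')$. Given the signs, draw the values $\tau_i\in\Omega$ independently, with probabilities
\[
\nu_i(\omega)+\zeta\,(Z_{i\omega}-Z_i).
\]
Then $\tau_i$ has law $\nu_i$. The rows and columns of $\Delta_{ii'}$ sum to zero, so the covariance matrix of $\tau_i$ and $\tau_{i'}$ is $-\zeta^2\lambda\Delta_{ii'}$.

Independently for each port, let $\tilde\sigma_i$ be $\sigma_i$ with probability $1-\eta$, and $\tau_i$ otherwise. It has law $\nu_i$. For $i\neq i'$, the covariance matrix of the two copies is
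\[
(1-\eta)^2\Delta_{ii'}-\eta^2\zeta^2\lambda\,\Delta_{ii'}=0.
\]
So the copies are pairwise independent. We include each copy in the state of its vertex, and write $\pE_0$ for this extended local distribution of level $k_{t-1}$. It still satisfies (b), because Gaussians in different components of the core are uncorrelated.

{\em Step 2: the new distribution.}
For $e\in E_t$ with ports $i,j$, define $\kappa_e$ by
\[
1+\kappa_e=\frac{[\tilde\sigma_j\mbox{ is the reverse of }\tilde\sigma_i]}{\nu_i(\tilde\sigma_i)}.
\]
Equivalently,
\begin{equation}\label{kappa}
\kappa_e=\sum_{\chi\in\Omega}\frac{\big([\tilde\sigma_i=\chi]-\nu_i(\chi)\big)\big([\tilde\sigma_j=\bar\chi]-\nu_i(\chi)\big)}{\nu_i(\chi)}.
\end{equation}
For $|S|\leq k_t$, let $D(S)$ be the set of edges of $E_t$ in $\core_t(S)$. For a function $p$ of the states of $S$, put
\[
\pE\,p=\pE_0\Big[p\prod_{e\in D(S)}(1+\kappa_e)\Big].
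\]
This involves at most $8\rho k_t=k_{t-1}$ vertices, and it is nonnegative when $p$ is. To see that it is consistent we use the following claim, where $V(D)$ denotes the set of endpoints of $D$.

{\em Claim.} Let $D\subseteq E_t$ with $|S\cup V(D)|\leq k_{t-1}$. If $\pE_0\big[p\prod_{e\in D}\kappa_e\big]\neq0$, then $D\subseteq D(S)$.

Let $H=\core_{t-1}(S\cup V(D))$. Suppose that a component of $H$ misses $S$ and contains exactly one or two vertices of $V(D)$. Expand each $\kappa_e$ by (\ref{kappa}) and factor over the components by (b). The factor of that component is the mean of one centered function of a copy, or of a product of two such functions. It vanishes by Step 1. So no such component exists.

We show that $H\cup D$ is $3^t$-admissible for $S$. A vertex of $V(D)\setminus S$ is not isolated in $H$, so it has degree at least $2$ in $H\cup D$. Suppose that a bare path of $H\cup D$ contains three vertices of $V(D)$, and take three that are consecutive along it. Each has one edge in $D$ and one in $H$. From the middle one, the edge in $H$ leads along the path to one of the other two. That segment is a component of $H$ of the excluded kind.

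So a bare path has at most two vertices in $V(D)$. They cut it into at most three bare paths of $H$, and it has at most $3(3^{t-1}-1)+2<3^t$ vertices. Thus $H\cup D\subseteq\core_t(S)$, which proves the claim.

Now let $S\subseteq S'$ with $|S'|\leq k_t$, and let $p$ depend on $S$. Expand the product over $D(S')$. By the claim, only subsets of $D(S)$ contribute. So $S$ and $S'$ give the same value to $p$. Taking $S=\emptyset$ gives $\pE\,1=1$. Hence $\pE$ is a local distribution of level $k_t$.

{\em Step 3: properties (a), (b) and (c).}
Let $H^*=\core_t(S)$ and $H=\core_{t-1}(S\cup V(D(S)))$. In $H\cup H^*$, all vertices outside $S$ have degree at least $2$. A bare vertex of the union that belongs to $H^*$ has both its edges in $H^*$. So a bare path of the union is either a bare path of $H^*$, or avoids $H^*$ and is a bare path of $H$. The union is therefore $3^t$-admissible for $S$. It has at most $n_0$ vertices, and thus
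\begin{equation}\label{inside}
H\subseteq H^*.
\end{equation}
Under $\pE_0$, the parts of $S\cup V(D(S))$ in different components of $H^*$ are then independent. The density $\prod(1+\kappa_e)$ factors over these components, which proves (b).

Property (a) holds because $D(\{v\})$ is empty.

For (c), the core of the endpoints of an edge $e\in G_t$ is $e$ itself. If $e\notin E_t$, their joint law has not changed. If $e\in E_t$, the two extended states are independent under $\pE_0$, by (\ref{inside}). The factor $1+\kappa_e$ preserves the law of each of them and makes the two copies reverses of each other. Each copy differs from its original with probability at most $\eta$.

{\em Step 4: property (d).}
If $i$ and $i'$ are at the same vertex, use (a). Otherwise let $S$ consist of their two vertices. If $\core_t(S)$ has no edges, then $\Delta_{ii'}=0$ by (b). So let it be a path $W$, and let $R$ be $W$ extended by the edges of $i$ and $i'$. If $W$ has no edge in $E_t$, nothing has changed.

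Otherwise the edges of $D(S)$ cut $W$ into segments, which are independent under $\pE_0$ by (\ref{inside}). Expand the product over $D(S)$. The empty subset contributes the product of the marginals.

If $|D(S)|\geq2$, every edge of $D(S)$ touches a segment that misses $S$ and carries just two copies. By (\ref{kappa}) and Step 1, all nonempty subsets contribute zero. So $\Delta_{ii'}=0$.

Suppose that $D(S)$ is a single edge, with port $j$ on the side of $i$ and port $j'$ on the side of $i'$. Write $\Delta^0$ for the covariances of stage $t-1$. Then (\ref{kappa}) gives
\[
\Delta_{ii'}(\omega,\omega')=(1-\eta)^2\sum_{\chi\in\Omega}\Delta^0_{ij}(\omega,\chi)\,\Delta^0_{j'i'}(\bar\chi,\omega')/\nu_j(\chi).
\]
By the girth bound, a route is determined by its end ports. So the induction hypothesis and Lemma \ref{routes}(4) show that this is $0$ or $(1-\eta)^{2(\ell-1)}C_R$.
\end{pf}

\subsection{The cost of the construction}

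\begin{pf*}{Proof of Theorem \ref{construct}.}
Take $t=K$ in Lemma \ref{glue}. The value of each variable is a function of its state, so we get a local distribution of level $k_K=\delta_1n$.

(i) Let $C$ be a clause of $G$ with ports $i,j$. Call it {\em regular} if $\sigma_j=\bar\sigma_i$, both noisy outputs equal the outputs, and neither variable has a tie. Because of $\xi_v$, a tie has probability at most $\eta$. So $C$ is regular with probability at least $1-6\eta$. In that case $a_i=b_j$ and $a_j=b_i$, and we claim that
\begin{equation}\label{bethe}
[C\mbox{ false}]=a_i\,[l_i\mbox{ false}]+a_j\,[l_j\mbox{ false}]-\min\{a_i,\hat b_i\}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $b_i>b_j$, then $h_i>a_i$ and $h_j<a_j$. So only $l_i$ is false, and both sides are $0$. The case $b_j>b_i$ is symmetric.
\item If $b_i=b_j=0$, both literals are true and both sides are $0$.
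\item If $b_i=b_j=1$, both literals are false and both sides are $1$.
\end{itemize}
The remaining possibility, $0<b_i=b_j<1$, would be a tie. When $C$ is not regular, the left side of (\ref{bethe}) exceeds the right side by at most $2$.

Let $Y_C$ be the mean of the minimum of independent samples from $q_i$ and $q_j$. It is the mean of the last term of (\ref{bethe}). Hence
\[
\pE[C\mbox{ false}]\leq\pE\big[a_i[l_i\mbox{ false}]+a_j[l_j\mbox{ false}]\big]-Y_C+12\eta.
\]
For clauses outside $G$, the same holds trivially with $2$ in place of $12\eta$.

Let $X_v$ be the smaller of the sums of the inputs at the positive and at the negative ports of $v$. The value of $v$ minimizes its local cost, so $\sum_ia_i[l_i\mbox{ false}]\leq X_v+\eta$. Summing over the clauses,
\[
\pE f\leq\sum_v\pE X_v-\sum_CY_C+3\eta n+12\eta m.
\]
On the tree of (R2), the laws $q_i$ at the ports of a variable are independent with mean $\mu_s$, given the number and signs of the ports. The same is true of the two ports of a clause. By multilinearity and (R2), the difference of the two sums is $(P(\mu_s)+o(1))n$ w.h.p. This proves (i).

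(ii) Put $r=3^K$, and let $uv$ be an edge of $G$. Let $H$ be the component of $\core_K(S\cup\{u,v\})$ that contains this edge. If $H$ misses $S$, the pair $\{u,v\}$ is independent of $S$ by (b).

Otherwise, repeatedly delete from $H$ the vertices of degree $1$ outside $S$, and call the result $H'$. Then $H$ is $H'$ with pendant trees whose leaves are among $u,v$. Only $u$, $v$ and the at most two roots of these trees can be bare in $H'$, with respect to $S$, without having been bare in $H$. So $H'\cup S$ is $5r$-admissible for $S$, and it lies in the $\rho$-core of $S$ in $G$.

The path from $u$ to $H'$ has at most three vertices outside $H'$ that are not bare, namely $u$, $v$ and one branching vertex. So $u$ is within distance $3r$ of the $\rho$-core of $S$. By Lemma \ref{cores}, at most $8\rho\,d^{3r+2}|S|$ edges are of this kind. Adding the clauses outside $G$ proves (ii).
\end{pf*}

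\section{The Lower Bound}

\begin{thm}\label{main}
For every constant $c>1$ there is a $\delta>0$ such that w.h.p. a random 2-CNF formula $\F$ with $n$ variables and $\lfloor cn\rfloor$ clauses has the following properties.
\begin{enumerate}
\item The Sherali--Adams relaxation of level $\delta n$ has value at most $\opt-\delta n$.
\item For every $\top\geq\opt-\delta n$, every refutation of $(\F,\top)$ has size at least $2^{\delta n}$.
\item Every run that proves a bound $\top\geq\opt-\delta n$ has length at least $2^{\delta n}$.
\end{enumerate}
\end{thm}
\begin{pf}
Some subsequence of $(\mu_s)$ converges weakly to a distribution $\mu$ on $[0,1]$. The law of $\clip(h)$ and the value $P$ depend continuously on the distribution of the weights, as one sees by conditioning on $N$ and $N'$. So by (\ref{noisy}), $\mu$ is a fixed point, and $P(\mu_s)\to P(\mu)$ along the subsequence.

By Theorem \ref{strict} and (R1), there is a $\gamma\in(0,1)$ with $\opt>(P(\mu)+4\gamma)n$ w.h.p. Fix $s$ such that $\eta\leq\gamma/2$ and $P(\mu_s)+16c\eta\leq P(\mu)+\gamma$. Theorem \ref{construct} gives, w.h.p., a local distribution of level $\delta_1n$ with $\pE f<\opt-3\gamma n$. This proves (1).

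Let $k=\lfloor\delta_2n\rfloor$, with $\delta_2>0$ so small that $2k+2\leq\delta_1n$ and $C_1k\leq\gamma n/2$ for large $n$. Apply Lemma \ref{size} with $M=\gamma n$ and $p=\gamma/(4c)$. Since $\pE f+M+4pm<\opt-\gamma n$, every refutation with $\top\geq\opt-\gamma n$ has size at least $\frac12(1-p/2)^{-k}$. This proves (2) for a small enough $\delta$. Part (3) follows from Lemma \ref{runs}.
\end{pf}

\begin{cor}
For every constant $c>1$, the algorithms Max-DPLL and Max-DP of \cite{LHG} need time $2^{\Omega(n)}$ w.h.p. to compute $\opt$. This holds for every choice of heuristics and every use of the operations of Subsection 2.1, even if the initial upper bound is $\opt$.
\end{cor}

\begin{rem}
Exhaustive search is a run of length $O(m2^n)$. So for $c>1$ the shortest run that proves $\opt$ has length $2^{\Theta(n)}$ w.h.p. For $c<1$ we have $\opt=0$ w.h.p. \cite{CR,Goerdt}, and there is no lower bound to prove.
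\end{rem}

\section{Conclusions and Future work}

At every constant density above the satisfiability threshold, random Max-2-SAT is exponentially hard for search combined with weighted resolution, hardening and learning. More inference of this kind may lower the base of the exponential, but it cannot remove the exponential.

The constant $\delta$ in our proof is very small and not explicit, so the theorem does not predict running times at the sizes used in experiments. It would be interesting to find the true exponent, especially as $c$ approaches $1$, and to treat densities that grow with $n$.

The theorem does not cover solvers that introduce new variables, as core-guided algorithms do. Nor does it cover general cutting planes or semidefinite bounds. Finally, the proof of Lemma \ref{glue} uses the clauses only through the port laws and Lemma \ref{routes}. The same method may therefore apply to other benchmarks of \cite{LHG}, such as random Max-Cut.

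\appendix

\section{Cores and Routes in Sparse Graphs}

\begin{pf*}{Proof of Lemma \ref{cores}.}
Let $H$ be $r$-admissible for $S$, with $n_H\leq n_0$ vertices and $m_H$ edges. By the girth bound, no cycle of $H$ consists of bare vertices. So the edges of $H$ split into threads of at most $r$ edges, whose inner vertices are bare and whose ends are not. The number of threads is half the sum of the degrees of the vertices that are not bare.

Such a vertex satisfies $\deg\leq3(\deg-2)$ if it is outside $S$, and $\deg\leq3(\deg-2)+6$ if it is in $S$. The sum of $\deg-2$ over all vertices is $2(m_H-n_H)$. Therefore
\[
m_H\leq3r\,(m_H-n_H+|S|)\leq n_H/2+3r|S|,
\]
where we used $m_H-n_H\leq n_H/(6\rho)$. Also $n_H\leq m_H+|S|$, because the vertices outside $S$ have degree at least $2$. Together these give $n_H\leq(6r+2)|S|\leq8r|S|$.

The union of two admissible subgraphs is admissible. Indeed, a bare vertex of the union that belongs to one of them has both its edges there, so a bare path of the union is a bare path of one of them. If both have at most $n_0$ vertices, the union has at most $16r|S|\leq n_0$ vertices, and the bound above applies to it again. By induction, the core is admissible and has at most $8r|S|$ vertices.

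If $S\subseteq S'$, adding the vertices of $S'$ to the core of $S$ gives a subgraph that is admissible for $S'$. This proves monotonicity. If $|S|\leq2$, the core has at most $16\rho$ vertices, so it is a forest. All its leaves and isolated vertices are in $S$, which gives the last assertions.
\end{pf*}

The next proof reduces to forests by deleting edges from long paths, as in \cite{CMM}. On a forest it follows the idea of Haagerup's inequality \cite{Haagerup}.

\begin{pf*}{Proof of Lemma \ref{norm}.}
We first show that $H$ has $\rho$ disjoint sets of edges, each of which meets every cycle. We use induction on the number of vertices. A vertex of degree at most $1$ can be deleted. If $H$ is nonempty and has no such vertex, then Lemma \ref{cores} with $S=\emptyset$ shows that it has a bare path with $\rho$ vertices. Delete these vertices, apply induction, and add a different one of their incident edges to each set. A cycle through a deleted vertex uses all these edges, so the claim follows.

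A route has at most $\rho/2$ edges, so it survives in at least half of the $\rho$ forests obtained by removing one of the sets. Hence the sum for $H$ is at most twice the largest sum for a forest.

Fix such a forest and root its trees. For $0\leq k\leq\rho/2-1$, define a matrix $U_k$ on its edges. If a route $R$ of length $k$ descends from $e$ to $e'$, put $U_k(e,e')=\alpha(R)$. The other entries are $0$, and $U_0$ is the identity. Each column has at most one nonzero entry. By parts (1) and (2) of Lemma \ref{routes}, each row has squared norm at most $B$. So $\|U_k\|\leq\sqrt B$.

Fix $\ell$ and put $V=\sum_{k=0}^\ell(U_k+U_k^{\mathsf T})$. Let $Q(e,e')=1$ if $e$ and $e'$ are equal or adjacent, and $0$ otherwise. Then $\|V\|\leq2(\ell+1)\sqrt B$ and $\|Q\|\leq2d$.

A route of length $\ell$ in the forest changes from ascending to descending at no more than one vertex. Cutting it at that vertex and at $v_j$ leaves at most three monotone routes. By Lemma \ref{routes}(1),
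\[
\alpha_{0,j-1}\,\alpha_{j,\ell}\leq(VQVQV)(e_0,e_\ell).
\]
By Lemma \ref{routes}(3), the routes of length $\ell$ in the forest therefore contribute at most
\[
(1-\eta)^{2(\ell-1)}\,\ell\,\|V\|^3\|Q\|^2\|z\|^2\leq32\,d^2B^{3/2}(\ell+1)^4(1-\eta)^{2(\ell-1)}\|z\|^2.
\]
Sum over $\ell\geq L$, multiply by $2$, and apply (\ref{chooseL}).
\end{pf*}

\begin{thebibliography}{99}

\bibitem{LHG} J. Larrosa, F. Heras, S. de Givry, A logical approach to efficient Max-SAT solving, Artificial Intelligence 172 (2008). arXiv:cs/0611025.

\bibitem{BLM} M. L. Bonet, J. Levy, F. Many\`a, Resolution for Max-SAT, Artificial Intelligence 171 (2007).

\bibitem{CS} V. Chv\'atal, E. Szemer\'edi, Many hard examples for resolution, Journal of the ACM 35 (1988).

\bibitem{CR} V. Chv\'atal, B. Reed, Mick gets some (the odds are on his side), in: FOCS, 1992.

\bibitem{Goerdt} A. Goerdt, A threshold for unsatisfiability, Journal of Computer and System Sciences 53 (1996).

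\bibitem{CGHS} D. Coppersmith, D. Gamarnik, M. Hajiaghayi, G. B. Sorkin, Random MAX SAT, random MAX CUT, and their phase transitions, Random Structures and Algorithms 24 (2004). arXiv:math/0306047.

\bibitem{FMSV} Y. Filmus, M. Mahajan, G. Sood, M. Vinyals, MaxSAT resolution and subcube sums, ACM Transactions on Computational Logic 24 (2023). arXiv:2005.11589.

\bibitem{GHJ} M. G\"o\"os, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, R. Tao, Separations in proof complexity and TFNP, in: FOCS, 2022. arXiv:2205.02168.

\bibitem{BBL} I. Bonacina, M. L. Bonet, J. Levy, Weighted, circular and semi-algebraic proofs, Journal of Artificial Intelligence Research 79 (2024).

\bibitem{BGMT} S. Benabbas, K. Georgiou, A. Magen, M. Tulsiani, SDP gaps from pairwise independence, Theory of Computing 8 (2012).

\bibitem{KMOW} P. K. Kothari, R. Mori, R. O'Donnell, D. Witmer, Sum of squares lower bounds for refuting any CSP, in: STOC, 2017. arXiv:1701.04521.

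\bibitem{FK} W. Fernandez de la Vega, C. Kenyon-Mathieu, Linear programming relaxations of maxcut, in: SODA, 2007.

\bibitem{CMM} M. Charikar, K. Makarychev, Y. Makarychev, Integrality gaps for Sherali--Adams relaxations, in: STOC, 2009.

\bibitem{OS} R. O'Donnell, T. Schramm, Sherali--Adams strikes back, in: CCC, 2019. arXiv:1812.09967.

\bibitem{STT} G. Schoenebeck, L. Trevisan, M. Tulsiani, Tight integrality gaps for Lov\'asz--Schrijver LP relaxations of vertex cover and max cut, in: STOC, 2007.

\bibitem{MRX} S. Mohanty, P. Raghavendra, J. Xu, Lifting sum-of-squares lower bounds: degree-2 to degree-4, in: STOC, 2020. arXiv:1911.01411.

\bibitem{KPX} P. K. Kothari, A. Potechin, J. Xu, Sum-of-squares lower bounds for independent set in ultra-sparse random graphs, in: STOC, 2024. arXiv:2406.18429.

\bibitem{MZ} R. Monasson, R. Zecchina, Statistical mechanics of the random K-satisfiability model, Physical Review E 56 (1997).

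\bibitem{LR} J. Larrosa, E. Rollon, Towards a better understanding of (partial weighted) MaxSAT proof systems, in: SAT, 2020. arXiv:2003.02718.

\bibitem{vdH} R. van der Hofstad, Random Graphs and Complex Networks, Vol. 2, Cambridge University Press, 2024.

\bibitem{BP} P. Beame, T. Pitassi, Simplified and improved resolution lower bounds, in: FOCS, 1996.

\bibitem{FL} S. Franz, M. Leone, Replica bounds for optimization problems and diluted spin systems, Journal of Statistical Physics 111 (2003).

\bibitem{PT} D. Panchenko, M. Talagrand, Bounds for diluted mean-fields spin glass models, Probability Theory and Related Fields 130 (2004).

\bibitem{Toninelli} F. L. Toninelli, About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model, Europhysics Letters 60 (2002).

\bibitem{KS} H. Kesten, B. P. Stigum, Additional limit theorems for indecomposable multidimensional Galton--Watson processes, Annals of Mathematical Statistics 37 (1966).

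\bibitem{Haagerup} U. Haagerup, An example of a non nuclear $C^*$-algebra, which has the metric approximation property, Inventiones Mathematicae 50 (1979).

\end{thebibliography}

\end{document}
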